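\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\radmm}{\rho_{\mathrm{ADMM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Instability of Spurious Local Minima in Sparse Signal Recovery Using Log-Sum ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which points the alternating direction method of multipliers (ADMM) can converge to when it minimizes the log-sum penalty under noiseless Gaussian measurements at rate $\alpha<1$.
The ADMM penalty parameter is held constant, in the range where the proximal operator is continuous.
For a small smoothing parameter, we show that the problem has exponentially many spurious strict local minima, each of which is a fixed point of ADMM.
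We prove that, with high probability, every spurious fixed point with bounded error is nevertheless linearly unstable.
An arbitrarily small $\ell_1$ term removes the restriction to bounded error.
With this term and a relaxation parameter other than one, ADMM started from almost any point either converges to the true signal or does not converge.
For small smoothing and a large constant penalty parameter, the true signal has a basin of dimension-free radius whenever $\alpha$ exceeds the signal density $\rho$, and it is never a limit when $\alpha<\rho$.
If each step carries an arbitrarily small random error proportional to the residual, the alternative becomes quantitative: a run that does not recover the signal keeps a residual of constant size at a constant fraction of all iterations.
We do not claim that ADMM finds the signal from an arbitrary start.
\end{abstract}

\section{Introduction}

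Compressed sensing asks for a vector $x^0\in\R^N$ with about $\rho N$ nonzero entries, given $M\approx\alpha N$ linear measurements $y=Ax^0$~\cite{Donoho,CRT}.
For Gaussian $A$, the sparsest solution is $x^0$ as soon as $\alpha>\rho$, which is the information-theoretic limit for continuous amplitudes~\cite{WV}.
Minimization of the $\ell_1$ norm needs a strictly larger rate~\cite{DT}.
Nonconvex penalties are meant to narrow this gap.
We consider
\begin{gather}
\min_{z:\,Az=y}\ \mathcal R(z),\qquad \mathcal R(z)=\frac1N\sum_{i=1}^N R(z_i),\label{eq:prob}\\
R(x)=\log\Bigl(1+\frac{|x|}{\varepsilon}\Bigr)+\zeta|x|,\qquad \varepsilon>0,\ \zeta\ge0 .\notag
\end{gather}
The case $\zeta=0$ is the log-sum penalty~\cite{CWB}.
The optional $\ell_1$ term serves only to keep stationary points bounded.

Morita, Ricci-Tersenghi and Ohzeki~\cite{MRO} proposed choosing $\varepsilon$ so that the proximal operator stays continuous, and analyzed the resulting message-passing algorithm.
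Morita and Ohzeki~\cite{MO} applied this rule to the alternating direction method of multipliers (ADMM)~\cite{Boyd}.
They report that relaxation did not stabilize the noiseless iteration, but that a geometrically increasing penalty parameter $\radmm$ gave a success region close to that of message passing.
They leave the role of this parameter open.
We answer a basic form of their question: which points can the algorithm converge to at a given $\radmm$?

Existing theory does not distinguish the right local minimum from the wrong ones.
Standard convergence theorems for nonconvex splitting need a smooth term, which \eqref{eq:prob} lacks, and they yield only stationarity~\cite{LP,TP}.
Local rates are known for basis pursuit~\cite{DZ} and for sparse feasibility~\cite{HLN}.
Avoidance theorems exclude strict saddles, not local minima~\cite{Lee,Jin,HRL}.
Statistical guarantees work under restricted strong convexity, where all stationary points are accurate~\cite{LW}.
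Splitting methods are known empirically to escape traps in feasibility problems~\cite{Elser}, but there every fixed point gives a solution by construction.

Stability can in principle select among local minima.
Multiplier methods converge locally when the penalty parameter is large enough~\cite{Bertsekas}, large gradient steps destabilize sharp minima~\cite{WME}, and message passing loses stability under strongly concave penalties~\cite{SX}.
We show that in \eqref{eq:prob} this selection singles out the signal.
A constant $\radmm$ stabilizes $x^0$, whereas every bounded spurious point needs $\radmm\gtrsim\sqrt N$.
To our knowledge, no earlier result excludes wrong limits of a splitting method at every $\alpha>\rho$ in the presence of spurious local minima.

We make three contributions.
First, we prove that all bounded spurious fixed points are unstable, and that they attract only a null set if the relaxation parameter differs from one (Theorem~\ref{th:main}).
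Boundedness is automatic for $\zeta>0$.
For small $\varepsilon$ and large $\radmm$, the signal is attracting at every $\alpha>\rho$ (Theorem~\ref{th:basin}).
Second, for ADMM with small relative random errors, we rule out stalling at bounded approximate fixed points, with a tolerance independent of $N$ (Theorem~\ref{th:gap}).
Third, for small $\varepsilon$ and $\zeta$, we show that these results concern exponentially many strict local minima (Theorem~\ref{th:count}).

\section{Preliminaries}

\subsection{Problem Setting}

The entries of $A$ are i.i.d.\ $\mathcal N(0,1/N)$, and $M/N\to\alpha\in(0,1)$.
Independently, the entries of $x^0$ are i.i.d.\ copies of a variable $X$ with $\Prob(X\neq0)=\rho>0$ and $\E X^2<\infty$.
The proofs condition on $x^0$ and use only the law of large numbers for it.
``With high probability'' (w.h.p.) refers to $(A,x^0)$ as $N\to\infty$.

\emph{All vector norms are normalized by $N$}:
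\[
\ip ab=\frac1N\sum_i a_ib_i,\quad \|a\|^2=\ip aa,\quad \|a\|_1=\frac1N\sum_i|a_i| .
\]
Thus $\|z-x^0\|^2$ is the mean squared error.
We write $\R^T$ for the vectors supported on $T$, and $a_T$ for the projection of $a$ on $\R^T$.
Let $\Pi$ be the projector on the row space of $A$, and let $\Pi^\perp=I-\Pi$.
Put $m=\lfloor M/2\rfloor$, and let $z_{(m)}$ be the $m$-th largest of the $|z_i|$.
Positive constants $c,C$ may change from line to line and never depend on $N$.

\subsection{Proximal Operator}

Let $\lambda=1/\radmm$. Throughout, we assume
\[
\mu:=\lambda/\varepsilon^2<1 .
\]
This is the smoothing rule $\varepsilon=\sqrt\lambda+\Delta_\varepsilon$ of \cite{MO} with any $\Delta_\varepsilon>0$.
Since $R(x)+x^2/(2\varepsilon^2)$ is convex, $S=\operatorname{prox}_{\lambda R}$ is continuous and nondecreasing (see \cite{PST}).
Moreover, $z=S(v)$ if and only if $u=v-z\in\lambda\partial R(z)$.
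Hence $|u|\le\theta:=\lambda(1/\varepsilon+\zeta)$, and $S=0$ on $[-\theta,\theta]$.

We call a coordinate with $|v|>\theta$ \emph{active}.
There $S$ is analytic with bounded second derivative, and
\begin{gather*}
u=\operatorname{sign}(z)\Bigl(\frac{\lambda}{\varepsilon+|z|}+\lambda\zeta\Bigr),\\
S'(v)=\frac1{1-\gamma(z)},\qquad \gamma(z)=\frac{\lambda}{(\varepsilon+|z|)^2}\le\mu .
\end{gather*}

\subsection{Alternating Direction Method of Multipliers}

With relaxation parameter $\omega\in(0,2)$, ADMM for \eqref{eq:prob} is
\begin{align*}
\hat x^{[t+1]}&=\omega\bigl(\Pi x^0+\Pi^\perp(z^{[t]}-u^{[t]})\bigr)+(1-\omega)z^{[t]},\\
z^{[t+1]}&=S(\hat x^{[t+1]}+u^{[t]}),\\
u^{[t+1]}&=u^{[t]}+\hat x^{[t+1]}-z^{[t+1]},
\end{align*}
where $\Pi x^0=A^\top(AA^\top)^{-1}y$.
We use the Douglas--Rachford variable $v=z+u$~\cite{EB}, and always write
\[
z=S(v),\qquad u=v-S(v).
\]
The iteration becomes
\begin{gather}
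v^{[t+1]}=G(v^{[t]}),\qquad G(v)=v-\omega F(v),\label{eq:iter}\\
F(v)=\Pi(z-x^0)+\Pi^\perp u .\notag
\end{gather}
We call $\|F(v)\|$ the \emph{residual}.
It vanishes exactly when $z$ is a stationary point of \eqref{eq:prob} with multiplier $u$.
In particular, every local minimum gives a fixed point.
A fixed point is \emph{spurious} if $z\ne x^0$.

Let $D$ be diagonal, with $D_{ii}=S'(v_i)$ on active coordinates and $0$ elsewhere.
Define $J=I-\omega F'$, where
\begin{align}
F'&=\Pi D+\Pi^\perp(I-D)\notag\\
&=\tfrac12\bigl(I+(2\Pi-I)(2D-I)\bigr).\label{eq:jac}
\end{align}
If no $|v_i|$ equals $\theta$, then $J$ is the Jacobian of $G$.
By \eqref{eq:jac}, $F$ is Lipschitz with constant $1/(1-\mu)$.

\subsection{Random Matrix Estimates}

We use three known facts.
First, the singular values of $A$ on a fixed subspace of dimension $n\le M$ lie within $\sqrt{n/N}+h$ of $\sqrt{M/N}$, except with probability $2e^{-Nh^2/2}$~\cite{DS}.
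The same theorem for $A^\top$ gives $c\|\Pi d\|\le\|Ad\|\le C\|\Pi d\|$ for all $d$, w.h.p.

Second, let an $n\times n$ matrix have i.i.d.\ $\mathcal N(0,1/n)$ entries, and let $j\le n/2$.
Its $j$ smallest singular values are at most $Cj/n$, except with probability $Ce^{-cj^2}$~\cite{Szarek}.

Third, if $\xi$ is standard Gaussian in $\R^N$, $a$ is a fixed vector and $P$ is an orthogonal projector of rank $n$, then
\begin{equation}
\Prob(\|P\xi-a\|\le h)\le\bigl(h\sqrt{eN/n}\bigr)^n .\label{eq:sb}
\end{equation}
For $a=0$ this also holds when $\xi$ is uniform on $\{\|\xi\|=1\}$~\cite{DG}.

\begin{lemma}\label{lem:rm}
Fix $\beta\in(0,\alpha/2]$. There are $C_0=C_0(\alpha)$ and $\kappa_\beta\in(0,1]$ such that each of the following holds w.h.p.

(a) For a given subspace $V$ with $\dim V\le M-\beta N+1$, every $d$ satisfies
\[
\|d\|\le C_0\beta^{-3}\Bigl(\|Ad\|+\min_{w\in V}\|d-w\|_1\Bigr).
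\]

(b) $\|\Pi d\|\ge\kappa_\beta\|d\|$ for all $T$ with $|T|\le M-\beta N$ and all $d\in\R^T+\R x^0$.

(c) For all integers $k\in[C_0\sqrt N,M/4]$ and all $T$ with $|T|\ge M-k$, there is a $k$-dimensional subspace of $\R^T$ on which $\|\Pi d\|\le C_0(k/N)\|d\|$.
\end{lemma}

\begin{proof}
(a) Let $j=\lceil c\beta^3N\rceil$ with $c$ small.
For $|T|=j$, the least singular value of $A$ on $V+\R^T$ is at least $\beta/8$, except with probability $2e^{-\beta^2N/128}$.
This survives a union bound over $T$.
Given $d$ and $w$, delete the $j$ largest entries of $d-w$ and call the rest $e$.
Then $\|e\|\le\sqrt{N/j}\,\|d-w\|_1$ and $\|d-e\|\le(8/\beta)(\|Ad\|+C\|e\|)$.

(b) The unit sphere of each subspace has a $\kappa_\beta$-net of size $(3/\kappa_\beta)^{M-\beta N+1}$.
By \eqref{eq:sb}, a net point has $\|\Pi d\|\le2\kappa_\beta$ with probability at most $(C\kappa_\beta)^M$.
The total is at most $C^N\kappa_\beta^{\beta N-1}$, which tends to zero for small $\kappa_\beta$.

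(c) Apply the second fact with $j=2k$ to every set $T'$ of $M$ columns.
The union bound succeeds because $k^2\ge C_0^2N$.
Choose $T'$ with $|T'\setminus T|\le k$, and intersect the resulting $2k$-dimensional subspace with $\R^T$.
\end{proof}

We write $\kappa=\kappa_{\alpha/3}$. This constant applies to all sets of size $m$.

\section{Phase Transition in the Deterministic Case}

A spurious solution uses at least $M$ columns of $A$, and so many columns are always badly conditioned.
Along their near-null directions, the multiplier reacts too slowly to offset the concavity of $R$.
The next lemma makes this precise at every point $v$, fixed or not.

\begin{lemma}\label{lem:unst}
There is $c_1=c_1(\alpha)>0$ such that w.h.p.\ the following holds for all $v$.
Let
\[
0<s\le\frac{c_1\lambda}{(\varepsilon+z_{(m)})^2},\qquad k=\lfloor c_1sN\rfloor .
\]
If $k\ge C_0\sqrt N$ and $z$ has at least $M-k$ nonzero entries, then $J$ has at least $k$ real eigenvalues larger than $1+\omega s$, counted with multiplicity.
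\end{lemma}

\begin{proof}
Let $T$ be the support of $z$.
On $\R^T$ put $P=\Pi_{TT}$ and $\Gamma=\operatorname{diag}(\gamma(z_i))$, and define the symmetric matrices
\[
Q(\sigma)=\sigma^2I+(1+2\sigma)P-\sigma(1+\sigma)\Gamma,\qquad\sigma>0 .
\]
Suppose that $Q(\sigma)d=0$, and set
\[
w=-\frac{1+\sigma}{\sigma}\,\Pi d-\frac{\sigma}{1+\sigma}\,\Pi^\perp d,\qquad e=d+w .
\]
The equation $Q(\sigma)d=0$ says that $w_T=-\Gamma d$.
Hence $De=d$ and $(I-D)e=w$, so
\[
F'e=\Pi d+\Pi^\perp w=-\sigma e .
\]
Thus $d\mapsto e$ injects $\ker Q(\sigma)$ into the eigenspace of $J$ with eigenvalue $1+\omega\sigma$.

Since $\Gamma\prec I$, the matrix $Q(\sigma)$ is positive definite for large $\sigma$.
Its ordered eigenvalues are continuous in $\sigma$.
It therefore suffices to show that $Q(s)$ is negative definite on the subspace given by Lemma~\ref{lem:rm}(c).

Let $d$ be a unit vector in that subspace.
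For small $c_1$ we have $s\le1$ and $\|\Pi d\|\le\min(s,\kappa)/2$.
Let $T_1$ index the $m$ largest $|z_i|$.
By Lemma~\ref{lem:rm}(b),
\[
\kappa\|d_{T_1}\|\le\|\Pi d_{T_1}\|\le\kappa/2+\|d_{T_1^c}\|,
\]
which forces $\|d_{T_1^c}\|\ge\kappa/4$.
If $c_1\le\kappa^2/32$, it follows that $\ip d{\Gamma d}\ge2s$.
Therefore
\[
\ip d{Q(s)d}\le s^2+\tfrac34s^2-2s^2<0 .\qedhere
\]
\end{proof}

Call $z$ \emph{moderate} if $\varepsilon+z_{(m)}\le c_0\sqrt\lambda\,N^{1/4}$, where $c_0=c_0(\alpha)$ is a small constant.
For fixed $\lambda$, this includes every $z$ with mean squared error $o(\sqrt N)$.

\begin{theorem}\label{th:main}
Fix $\varepsilon>0$, $\zeta\ge0$ and $\omega\in(0,2)$.
Let $\lambda\in(0,\varepsilon^2)$, possibly depending on $N$.
W.h.p.\ the following hold.

(i) Near every moderate spurious fixed point, $G$ is smooth, and its Jacobian at that point has a real eigenvalue larger than one.

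(ii) If $\omega\ne1$, the set of $v^{[0]}$ for which $z^{[t]}$ converges to a moderate point other than $x^0$ has Lebesgue measure zero.

(iii) If $\zeta>0$ and $\radmm\le c\sqrt N$, with $c$ depending on $\alpha,\varepsilon,\zeta$ and the law of $X$, the word ``moderate'' can be deleted from (i) and (ii).

(iv) If $\alpha<\rho$, then $z^{[t]}$ does not converge to $x^0$ from any start.
\end{theorem}

\begin{proof}
Almost surely, any $M$ columns of $A$ are independent, and $A$ is injective on $\R^T+\R x^0$ whenever $|T|<M$.
So every solution $z\ne x^0$ of $Az=y$ has at least $M$ nonzero entries.

(i) At a spurious fixed point, $d=z-x^0$ lies in $\ker A$ and $u$ lies in the row space.
Both are nonzero, and $\ip du=0$.
We first show that almost surely no $|v_j|$ equals $\theta$.

Let $\mathcal V$ be the semialgebraic set of $v$ with at least $M$ active coordinates, some $|v_j|=\theta$, $d\ne0$ and $\ip du=0$.
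The hyperplanes $v_i=\pm\theta$ cut $\R^N$ into cells.
Consider an $(N-1)$-dimensional face with $|v_j|=\theta$ and at least $M$ active coordinates.
On this face $\sum_i(z_i-x_i^0)u_i$ is analytic, and each term depends on one coordinate.
If the sum v\mbox{}anished identically, each term would be constant.
A constant active term equals $\lambda$, as one sees by letting $|v_i|\to\infty$.
A constant inactive term with $i\ne j$ equals $0$.
This would give $\lambda M\le\theta|x_j^0|$, which is false because $|x^0_j|\le C\sqrt N$.
Hence $\dim\mathcal V\le N-2$.

For each $v\in\mathcal V$, the $M$-dimensional subspaces that contain $u$ and are orthogonal to $d$ form a Grassmannian of dimension
\[
(M-1)(N-M-1)=M(N-M)-(N-1).
\]
So the row spaces that admit a fixed point in $\mathcal V$ form a semialgebraic set of dimension less than $M(N-M)$.
This set has probability zero, which proves smoothness.
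The eigenvalue comes from Lemma~\ref{lem:unst} with the largest permitted $s$.
Indeed, moderateness gives $k\ge C_0\sqrt N$ when $c_0$ is small.

(ii) Suppose that $z^{[t]}\to z$.
Then $v^{[t]}$ is bounded, and the increments of $\Pi v^{[t]}$ tend to $-\omega\Pi(z-x^0)$.
Hence $Az=y$. Also,
\[
\Pi^\perp u^{[t+1]}=(1-\omega)\Pi^\perp u^{[t]}+\Pi^\perp(z^{[t]}-z^{[t+1]}),
\]
so $\Pi^\perp u^{[t]}\to0$.
Every limit point of $u^{[t]}$ thus lies in the row space and equals $\lambda R'(z_i)$ on the support of $z$.
If $z\ne x^0$, these at least $M$ entries determine it.
So $v^{[t]}$ converges to a spurious fixed point.

We now follow the scheme of \cite{Lee}.
At a moderate spurious fixed point, write $\R^N=E_1\oplus E_2$, where $E_1\ne\{0\}$ is the spectral subspace of $J$ for the eigenvalues of modulus greater than one.
In suitable norms, $J$ expands $E_1$ by at least $\sigma_1$ and $E_2$ by at most $\sigma_2$, with $\sigma_1>\sigma_2>1$.
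On a small open ball $U$ around the fixed point, $G-J$ has Lipschitz constant below $(\sigma_1-\sigma_2)/2$ in the maximum of these norms.
If the $E_1$ part dominates the difference of two orbits, it therefore keeps dominating and grows geometrically while both orbits are in $U$.
So each translate of $E_1$ contains at most one point whose orbit stays in $U$, and such points form a null set.
Countably many balls $U$ cover all moderate spurious fixed points.

It remains to see that preimages of null sets under $G$ are null.
On each open cell, $\det J$ is analytic.
As the active coordinates tend to infinity, $D$ tends to a projector.
By \eqref{eq:jac}, $2F'-I$ then tends to an orthogonal matrix, so the limit of $F'$ has no real eigenvalues except $0$ and $1$.
Since $\omega\ne1$, $\det J$ is not identically zero.
Thus $G$ is a local diffeomorphism off a null set, as required.

(iii) At any fixed point,
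\[
\lambda\zeta\|z\|_1\le\ip zu=\ip{x^0}u\le\theta\|x^0\| .
\]
Hence $z_{(m)}\le N\|z\|_1/m$ is bounded independently of $N$ and $\lambda$, and $z$ is moderate.

(iv) As in (ii), convergence to $x^0$ would give a vector of the row space with more than $M$ prescribed nonzero entries.
This has probability zero.
\end{proof}

When $\alpha>\rho$, the columns on the support of $x^0$ are well conditioned, and the outcome is reversed.
The proof adapts the principle that sharp minima of weakly convex functions have large basins~\cite{DDMP}.

\begin{theorem}\label{th:basin}
Let $\alpha>\rho$ and $\omega\in(0,2)$.
There are $\varepsilon_0,\mu_0,c>0$ such that the following holds w.h.p.\ for any fixed $\varepsilon\le\varepsilon_0$, $\zeta\in[0,1]$ and $\lambda\le\mu_0\varepsilon^2$.
If $\|z^{[0]}-x^0\|\le\eta:=c\varepsilon$, then $z^{[t]}\to x^0$.
\end{theorem}

\begin{proof}
Let $T$ be the support of $x^0$. Lemma~\ref{lem:rm}(a) gives a constant $C_1$ with
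\begin{equation}
\|d\|\le C_1(\|\Pi d\|+\|d_{T^c}\|_1)\quad\text{for all }d.\label{eq:nsp}
\end{equation}
Put $u_i^*=\lambda R'(x_i^0)$ for $i\in T$.
Since $|u_i^*|/\theta\le\varepsilon/(\varepsilon+|x_i^0|)+\varepsilon$, we have $\|u_T^*\|\le\theta/(2C_1)$ w.h.p.\ when $\varepsilon_0\le1$ is small.
Hence $|\ip{u_T^*}d|\le(\theta/2)\|d_{T^c}\|_1$ on $\ker A$.
By the Hahn--Banach theorem, $u^*_T$ extends to a vector $u^*$ in the row space with $|u_i^*|\le\theta/2$ off $T$.
Let $v^*=x^0+u^*$.

For any $v$, put $d=z-x^0$ and $w=u-u^*$.
Then $F=\Pi d+\Pi^\perp w$, and expanding the square gives
\begin{multline}
\|G(v)-v^*\|^2=\|v-v^*\|^2\\-\omega(2-\omega)\|F\|^2-2\omega\ip dw .\label{eq:id}
\end{multline}
Weak convexity gives $\ip dw\ge(\theta/2)\|d_{T^c}\|_1-\mu\|d\|^2$.
By \eqref{eq:nsp},
\[
\|d\|^2\le C_1^2\|F\|^2+2C_1\|d\|\,\|d_{T^c}\|_1 .
\]
Take $\eta=\varepsilon/(40C_1)$ and $\mu_0\le(2-\omega)/(4C_1^2)$.
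Since $\mu\varepsilon\le\theta$, we find for $\|d\|\le5\eta$ that
\begin{multline}
\|G(v)-v^*\|^2\le\|v-v^*\|^2\\-\tfrac12\omega(2-\omega)\|F\|^2-\tfrac12\omega\theta\|d_{T^c}\|_1 .\label{eq:fejer}
\end{multline}
For small $\mu_0$ we also have $\|w\|\le2\theta\le4\mu\varepsilon\le\eta$.
So \eqref{eq:fejer} holds on the ball $\|v-v^*\|\le4\eta$, and $\|v^{[0]}-v^*\|\le2\eta$.
The orbit stays in this ball, and $\|F\|$ and $\|d_{T^c}\|_1$ tend to zero.
By \eqref{eq:nsp}, so does $d$.
\end{proof}

For $\zeta>0$ and $\omega\ne1$, the two theorems give a sharp transition.
If $\alpha<\rho$, the convergent starts form a null set for every constant $\radmm>\varepsilon^{-2}$.
If $\alpha>\rho$ and the parameters are as in Theorem~\ref{th:basin}, they include an open set, and almost all of them lead to $x^0$.

An unbounded schedule behaves differently.

\begin{proposition}\label{pr:sched}
Let $\omega=1$, $\zeta=0$ and $z^{[0]}=u^{[0]}=0$.
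As in \cite{MO}, let step $t$ use $\radmm=q^t$ and $\varepsilon>q^{-t/2}$, where $q>1$.
Then $z^{[t]}$ always converges.
If the nonzero entries of $x^0$ are standard Gaussian and $\alpha\le c(q)/\log^2(2/\rho)$, the limit is w.h.p.\ not $x^0$.
\end{proposition}

\begin{proof}
We have $v^{[t+1]}=\Pi x^0+\Pi u^{[t]}+\Pi^\perp z^{[t]}$ and $\|u^{[t+1]}\|\le q^{-t/2}$.
So $\Pi v^{[t]}\to\Pi x^0$, and the increments $-\Pi^\perp u^{[t]}$ of $\Pi^\perp v^{[t]}$ are summable.
Since $\ip zu\ge0$, we also have $\|v^{[t+1]}\|\le\|\Pi x^0\|+\|v^{[t]}\|$.
The limit $z$ therefore satisfies
\[
\|\Pi^\perp z\|\le t\|\Pi x^0\|+C(q)q^{-t/2}\quad\text{for every }t.
\]
Now $\|\Pi x^0\|^2\to\alpha\rho$.
For $t$ a large multiple of $\log(2/\rho)$ and small $c(q)$, the bound is below $\sqrt\rho/2$.
However, $\|\Pi^\perp x^0\|^2\to(1-\alpha)\rho$.
\end{proof}

Since $\ell_1$ minimization succeeds at $\alpha\sim2\rho\log(1/\rho)$~\cite{DT}, a fixed geometric schedule is worse than $\ell_1$ as $\rho\to0$.
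This concerns densities far below those tested in \cite{MO}.

\section{Residual Gap in the Perturbed Case}

Theorem~\ref{th:main} concerns exact convergence, whereas an implementation stops when the residual is small.
To exclude stalling, we consider
\begin{equation}
v^{[t+1]}=G(v^{[t]})+\varsigma\,r_t\,\xi^{[t]},\qquad r_t=\|F(v^{[t]})\|.\label{eq:pert}
\end{equation}
Here the $\xi^{[t]}$ are independent standard Gaussian vectors, and $\varsigma\in(0,1]$ is an arbitrarily small relative error.

The perturbation preserves all fixed points and does not by itself keep the residual large.
For the $\ell_1$ penalty, \eqref{eq:id} holds around any fixed point with $\ip dw\ge0$.
In that case $r_t\to0$ almost surely when $\varsigma^2<\omega(2-\omega)$, whether or not the signal is recovered.

In this section all parameters are fixed, and constants may depend on them.
Fix $0<\eta<B$, where $B=\infty$ is allowed if $\zeta>0$.
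Let $\tau$ be the first time at which $v^{[t]}$ is outside
\[
\mathcal W=\{v:\eta<\|S(v)-x^0\|<B\}.
\]

\begin{theorem}\label{th:gap}
Fix $\lambda<\varepsilon^2$, $\omega\in(0,2)$ and $\varsigma\in(0,1]$.
There are $\delta,c>0$ such that w.h.p.\ the following hold for \eqref{eq:pert}, for every start with $r_0>0$.

(i) With probability at least $1-e^{-cN}$, we have $r_t\ge\delta\min(1,r_0)$ for all $t<\min(\tau,e^{cN})$.

(ii) Almost surely on $\{\tau=\infty\}$,
\begin{equation}
\liminf_{n\to\infty}\frac1n\#\{t<n:r_t\ge\delta\}\ge c .\label{eq:freq}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha>\rho$, and take the parameters of Theorem~\ref{th:basin} with $\zeta>0$ and $\varsigma^2\le\omega(2-\omega)/6$.
W.h.p., for every start with $r_0>0$, almost surely either $z^{[t]}\to x^0$ or \eqref{eq:freq} holds.
Moreover, except with probability $e^{-cN}$, a run that has $r_t<\delta\min(1,r_0)$ at some $t<e^{cN}$ converges to $x^0$.
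\end{corollary}

We need three lemmas. The first describes all approximate fixed points in $\mathcal W$.

\begin{lemma}\label{lem:slow}
There is $B'$ such that, for every $\beta\in(0,\alpha/4]$ and some $h>0$, the following holds w.h.p.
Every $v\in\mathcal W$ with $\|F(v)\|\le h$ satisfies $\|v\|\le B'$, has at least $M-\beta N$ active coordinates, and has at most $\beta N$ coordinates within $h$ of $\pm\theta$.
\end{lemma}

\begin{proof}
Put $d=z-x^0$. The norm bound is clear if $B<\infty$.
If $\zeta>0$, Lemma~\ref{lem:rm}(a) with $V=\R x^0$ gives $\|d\|\le C(h+\|z\|_1)$. Also,
\[
\lambda\zeta\|z\|_1\le\ip{x^0}u+\ip du\le\theta\|x^0\|+h(\theta+\|d\|).
\]
For small $h$, these inequalities bound $\|d\|$.

If $h<\kappa_\beta\eta$, Lemma~\ref{lem:rm}(b) gives the number of active coordinates.
At least $M/8$ of them have $|z_i|\le z_{(m)}\le CB'$, so $\|u\|\ge c'$ for a constant $c'>0$.

Let $\mathcal V$ be the set of $v$ with $\|v\|\le B'$, $\|d\|\ge\eta$, $\|u\|\ge c'$, and more than $\beta N$ coordinates within $h$ of $\pm\theta$.
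It does not depend on $A$.
By choosing those coordinates and their signs, we find a $4h$-net in $\mathcal V$ of size at most $3^N(3B'/h)^{(1-\beta)N}$.

If some point of $\mathcal V$ has $\|F\|\le h$, then some net point has $\|\Pi d\|,\|\Pi^\perp u\|\le Ch$.
There $|\ip du|\le Ch$, so the Gram--Schmidt orthonormalization $e_1,e_2$ of $d,u$ satisfies
\[
\|\Pi e_1\|\le Ch,\qquad\|\Pi^\perp e_2\|\le Ch .
\]
Write $\Pi=O^\top\Pi_0O$ with $O$ Haar distributed.
The first inequality has probability at most $(Ch)^M$ by \eqref{eq:sb}.
Given $Oe_1$, the vector $Oe_2$ is uniform on the sphere of a hyperplane that meets $\ker\Pi_0$ in dimension at least $N-M-1$.
So the second has conditional probability at most $(Ch)^{N-M-1}$.
The union bound is $C^Nh^{\beta N-1}$, which tends to zero for small $h$.
\end{proof}

\begin{lemma}\label{lem:amp}
There are $L,\delta_1,c>0$ such that w.h.p., for every $v^{[0]}\in\mathcal W$ with $0<r_0\le\delta_1$,
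\[
\Prob\Bigl(\max_{1\le t\le L}r_t<2r_0\Bigr)\le e^{-cN}.
\]
\end{lemma}

\begin{proof}
We will choose $L$, then $\beta$, then $h$ from Lemma~\ref{lem:slow}, then $h'\le h$, and finally $\delta_1\le h$.
Let $D$ and $J$ be evaluated at $v^{[0]}$.

Since $z_{(m)}\le CB'$, Lemma~\ref{lem:unst} applies with a constant $s$ when $\beta$ is small.
So $J$ has $k\ge cN$ eigenvalues above $g=1+\omega s$.
Its operator norm is at most $H=1+2/(1-\mu)$.
By Weyl's inequality, the $k$ largest singular values of $J^L$ have product at least $g^{Lk}$.
Hence at least
\[
\Bigl\lfloor\frac{k\log g}{2\log H}\Bigr\rfloor\ge3c_2N
\]
of them are at least $g^{L/2}$, where $c_2>0$ does not depend on $L$.

Except with exponentially small probability, $\|\xi^{[t]}\|\le2$ for $t\le L$.
Suppose also that $r_t<2r_0$ for $t\le L$.
Then $e^{[t]}=v^{[t]}-v^{[0]}$ satisfies $\|e^{[t]}\|\le16Lr_0$ for $t\le L+1$.
With $q^{[t]}=S(v^{[t]})-S(v^{[0]})-De^{[t]}$, we have exactly
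\begin{multline}
e^{[L+1]}=\sum_{t=0}^LJ^{L-t}\bigl(\varsigma r_t\xi^{[t]}-\omega F(v^{[0]})\\-\omega(2\Pi-I)q^{[t]}\bigr).\label{eq:duh}
\end{multline}

Let $T_t$ consist of the $i$ for which $v_i^{[0]}$ is within $h$ of $\pm\theta$ or $|e_i^{[t]}|>h'$.
For small $\delta_1$ we have $|T_t|\le2\beta N$.
Off $T_t$ we have $|q_i^{[t]}|\le Ch'|e_i^{[t]}|$.
For small $h'$, these coordinates contribute a vector of norm at most $r_0$ to \eqref{eq:duh}.

Let $W$ be spanned by $\sum_{t=0}^LJ^tF(v^{[0]})$ and, for $1\le t\le L$, by $J^{L-t}\xi^{[t]}$ and $J^{L-t}(2\Pi-I)\R^{T_t}$.
Then \eqref{eq:duh} implies
\begin{equation}
\operatorname{dist}(J^L\xi^{[0]},W)\le17L/\varsigma .\label{eq:dist}
\end{equation}
For small $\beta$ we have $\dim W\le c_2N$, and there are at most $e^N$ possible sequences $(T_t)$.

Fix such a sequence, and condition on $\xi^{[1]},\dots,\xi^{[L]}$.
Then $W$ is deterministic.
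The composition of $J^L$ with the projector on $W^\perp$ retains at least $2c_2N$ singular values of size at least $g^{L/2}$.
By \eqref{eq:sb}, for large $L$ the probability of \eqref{eq:dist} is at most
\[
\bigl(17L\varsigma^{-1}g^{-L/2}\sqrt{e/c_2}\bigr)^{c_2N}\le e^{-2N}.
\]
A union bound over the sequences finishes the proof.
\end{proof}

\begin{lemma}\label{lem:drop}
W.h.p., for every start with $r_0>0$ and every $a>0$,
\[
\Prob\bigl(r_1\le ar_0,\ |\operatorname{supp}z^{[1]}|\ge m\bigr)\le(Ca)^m .
\]
\end{lemma}

\begin{proof}
Fix $T$ with $|T|=m$ and a sign pattern on $T$.
Since $\Pi_{TT}\succeq\kappa^2I$, the space $W=\Pi\R^T$ has dimension $m$, and $\|b_T\|\ge\kappa\|b\|$ on $W$.
Suppose that $v,v'$ are active on $T$ with these signs, and that $b=v-v'\in W$.
The map $S$ is monotone, with slope at least one on each active half-line. Thus
\[
\ip b{F(v)-F(v')}=\ip b{S(v)-S(v')}\ge\kappa^2\|b\|^2 .
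\]
In each translate of $W$, such points with $\|F\|\le ar_0$ therefore form a set of diameter at most $2ar_0/\kappa^2$.
Condition on the part of $\xi^{[0]}$ orthogonal to $W$, apply \eqref{eq:sb}, and sum over at most $3^N\le C^m$ signed sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Points of $\mathcal W$ with residual at most $\delta_1$ have at least $m$ active coordinates, so Lemma~\ref{lem:drop} applies to steps that end there.

(i) Fix $a\le1$ with $Ca\le1/e$ in Lemma~\ref{lem:drop}.
By a union bound, two properties hold up to time $\min(\tau,e^{cN})$, except with probability $e^{-cN}$.
First, $r_{t+1}\ge a\min(\delta_1,r_t)$ whenever $t+1<\tau$.
Second, a residual $r_t\le\delta_1$ with $t<\tau$ doubles within $L$ steps.
Hence times with $r_t\ge a\min(\delta_1,r_0)$ recur with gaps at most $L$.
Between them, $r_t\ge a^{L+1}\min(\delta_1,r_0)$.

(ii) Let $Y_t=\max(0,\log_2(\delta_1/r_t))$ for $t<\tau$, and let $Y_t=0$ afterwards.
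By Lemma~\ref{lem:drop}, the conditional second moment of $(Y_{t+1}-Y_t)_+$ is at most a constant.

Divide time into rounds.
A round that starts with $Y\le1$ lasts one step.
A round that starts with $Y>1$ ends when the residual has doubled, or after $L$ steps.
Put $X_j=-1$ if round $j$ is of the second kind and the residual doubles.
Otherwise let $X_j$ be the sum of the positive increments of $Y$ in the round.
In both cases $X_j$ is an upper bound for the change of $Y$, and its conditional second moment is bounded.

The conditional mean of $X_j$ is at most $C$ in rounds of the first kind.
By Lemma~\ref{lem:amp} and the Cauchy--Schwarz inequality, it is at most $-1/2$ in rounds of the second kind, for large $N$.
Since $Y\ge0$, the martingale law of large numbers shows that rounds of the first kind have lower frequency at least $1/(2C+1)$.
On $\{\tau=\infty\}$, each of them starts with $r_t\ge\delta_1/2$, and no round is longer than $L$.
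\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\eta$ from Theorem~\ref{th:basin} and $B=\infty$.
Let $\|v-v^*\|\le4\eta$, and put $w=G(v)-v^*$, $s=\varsigma\|F(v)\|$ and $a=1/(64\eta^2)$.
By \eqref{eq:fejer}, $\|w\|^2+3s^2\le\|v-v^*\|^2\le1/(4a)$. Therefore
\begin{align*}
\E\,e^{aN\|w+s\xi\|^2}&=(1-2as^2)^{-N/2}\,e^{aN\|w\|^2/(1-2as^2)}\\
&\le e^{aN(\|w\|^2+3s^2)}\le e^{aN\|v-v^*\|^2}.
\end{align*}
By the supermartingale maximal inequality, a run started with $\|z-x^0\|\le\eta$ ever leaves this ball with probability at most $e^{-3N/16}$.
By \eqref{eq:fejer}, the sum of $\|F\|^2+\|d_{T^c}\|_1$ up to the exit time has finite mean.
So almost every run that stays in the ball has $z^{[t]}\to x^0$.

Together with Theorem~\ref{th:gap}(i), this gives the second claim.
By L\'evy's zero--one law, almost every run that is outside $\mathcal W$ infinitely often also converges to $x^0$.
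Any other run eventually stays in $\mathcal W$, where its residual is almost surely positive by Lemma~\ref{lem:drop}.
Apply Theorem~\ref{th:gap}(ii) from each deterministic starting time.
\end{proof}

\section{Number of Spurious Local Minima}

The preceding results do not come from a benign objective.
The following theorem is compatible with all of their hypotheses.

\begin{theorem}\label{th:count}
There are $\varepsilon_1,c>0$, depending on $\alpha$ and the law of $X$, such that the following holds for fixed $\varepsilon\le\varepsilon_1$ and $0\le\zeta\le\varepsilon^4$.
W.h.p., problem \eqref{eq:prob} has at least $e^{cN}$ strict local minima with $\varepsilon^{-4}/2\le\|z-x^0\|\le2\varepsilon^{-4}$.
\end{theorem}

\begin{proof}
We find many sparse approximate solutions by a second moment estimate combined with concentration, as in \cite{Frieze}.
We then show that each lies near a local minimum.
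Constants here do not depend on $\varepsilon$.
Put
\[
b=\varepsilon^4,\quad\beta=c_3/\log(1/\varepsilon),\quad n=M-\lceil\beta N\rceil,
\]
where $c_3$ is small.

\emph{First moment.}
Draw a set $T$ of size $n$ uniformly.
Draw a unit vector $k$ with $k_{T^c}=-bx^0_{T^c}$ and with $k_T$ uniform on the sphere of the appropriate radius.
Then $x=x^0+k/b$ is supported on $T$.
Call $(T,k)$ \emph{good} if
\begin{enumerate}
\item $\|Ak\|\le b^2$;
\item the inequality of Lemma~\ref{lem:rm}(a), with $V=\R^T+\R x^0$, holds for all $d\perp k$;
\item $\|x^0_{T^c}\|_1\ge c$, and at most $\varepsilon^2N$ indices $i\in T$ have $|x_i|\le1$.
\end{enumerate}
Condition 1 has probability $p\ge(cb^2)^M$, which does not depend on $k$.
Condition 2 involves only the restriction of $A$ to $k^\perp$.
It is therefore independent of condition 1, and it has probability $1-o(1)$.
Each $x_i$ with $i\in T$ has density at most $Cb$, so condition 3 has probability at least $3/4$ by Markov's inequality.
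Let $Z$ be the probability, given $A$, that $(T,k)$ is good.
Then $\E Z\ge p/2$.

\emph{Second moment.}
Let $(T',k')$ be an independent copy, and let $q=\ip k{k'}$.
The joint density of $(Ak,Ak')$ is at most $(2\pi)^{-M}(1-q^2)^{-M/2}$.
On the ball in condition 1, the density of $Ak$ is at least $(2\pi)^{-M/2}e^{-Nb^4/2}$.
Using also the trivial bound $p$, both copies satisfy condition 1 with probability at most
\[
p^2e^{Nb^4}W,\qquad W=\max(1-q^2,cb^4)^{-M/2}.
\]

Let $\chi$ be the cosine of the angle between $k'_{T'}$ and $k_{T'}$, using any fixed direction if $k_{T'}=0$.
It is independent of $(T,k,T')$ and has density at most $\sqrt n(1-\chi^2)^{(n-3)/2}$. Hence
\begin{equation}
\E(1-\chi^2)^{-(n-3)/2}\le2\sqrt N.\label{eq:chi}
\end{equation}
Let $\mathcal E$ be the event $\|k_{T'}\|^2>1-2c_4$.
Except with exponentially small probability, $|T\setminus T'|\ge cN$.
So \eqref{eq:sb} gives $\Prob(\mathcal E)\le e^{-4c_5N}$ for small $c_4,c_5$ that depend only on $\alpha$.

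We always have $1-q^2=\operatorname{dist}(k',\R k)^2\ge(1-Cb^2)(1-\chi^2)$.
With \eqref{eq:chi}, this gives
\begin{align}
\E[W;\mathcal E]&\le2\sqrt N\,e^{(Cb^2-4c_5)N}(C/b^2)^{\beta N+4}\notag\\
&\le e^{-3c_5N}\label{eq:close}
\end{align}
when $c_3$ and $\varepsilon$ are small.

Off $\mathcal E$, we have $|q|\le\sqrt{1-2c_4}\,|\chi|+b|\psi|+Cb^2$, where $\psi=\ip{k_T}{x^0_{(T')^c}}$.
Thus $q^2\le(1-c_4)\chi^2+C(b^2\psi^2+b^4)$, and
\[
1-q^2\ge(1-\chi^2)^{1-c_4}\,e^{-C(b^2\psi^2+b^4)}.
\]
The variable $\psi$ is independent of $\chi$ and is sub-Gaussian with variance proxy $C/N$.
Also, $(1-c_4)M\le n-3$.
By \eqref{eq:chi}, $\E[W;\mathcal E^c]\le4\sqrt N e^{Cb^4N}$.

The Paley--Zygmund inequality now gives $\Prob(Z\ge p/4)\ge e^{-Cb^4N}$.
Let $Z_{\mathcal E}$ be the probability, given $A$, that both copies are good and $\mathcal E$ holds.
By \eqref{eq:close} and Markov's inequality, with probability at least $e^{-Cb^4N}$ we have both
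\[
Z\ge p/4\quad\text{and}\quad Z_{\mathcal E}\le p^2e^{-c_5N}.
\]
Take a maximal $\tfrac12\sqrt{c_4}$-separated family of good vectors $k$, of size $\ell$.
Since $\|k-k'\|\le\sqrt{c_4}$ implies $\mathcal E$, the Cauchy--Schwarz inequality gives $Z^2\le\ell Z_{\mathcal E}$.
Hence $\ell\ge e^{c_5N}/16$.

By Gaussian isoperimetry, $A$ is w.h.p.\ within Frobenius distance $Cb^2$ of a matrix that has such a family.
As $b^2\beta^{-3}$ is small, this family satisfies conditions 1--3 for $A$ itself, up to constant factors.

\emph{Local minima.}
Fix $(T,k)$ in the family.
Let $\mathcal K$ be the compact set of feasible points
\[
z=x^0+(1+s)k/b+d,\qquad d\perp k,\quad|s|+\|d\|\le\varepsilon^2 .
\]
Then $z=(1+s)x+e$ with $e=d-sx^0$, so $e_{T^c}=z_{T^c}$.
Feasibility gives $\|Ad\|\le Cb$.
By conditions 2 and 3,
\[
|s|+\|d\|\le C\beta^{-3}(b+\|z_{T^c}\|_1).
\]
Thus $\|z_{T^c}\|_1\ge c\beta^3\varepsilon^2$ when $|s|+\|d\|=\varepsilon^2$.

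By condition 3, the subgradients of $R$ at the entries $(1+s)x_i$, $i\in T$, form a vector of norm at most $C$.
Since $\zeta\le b$, we also have $\mathcal R((1+s)x)\ge\mathcal R(x)-C|s|$.
When $|s|+\|d\|=\varepsilon^2$, weak convexity therefore gives
\begin{align*}
\mathcal R(z)&\ge\mathcal R((1+s)x)-C\|e\|+\frac{\|z_{T^c}\|_1}{\varepsilon}-\frac{\|e\|^2}{2\varepsilon^2}\\
&\ge\mathcal R(x)+c\beta^3\varepsilon-C\varepsilon^2 .
\end{align*}
The feasible point nearest to $x$ is within $Cb$ of it.
That point lies in $\mathcal K$ and has value at most $\mathcal R(x)+C\varepsilon^3$.
For small $\varepsilon$, a minimizer $z$ of $\mathcal R$ on $\mathcal K$ is thus a local minimum of \eqref{eq:prob}.
It satisfies $\|b(z-x^0)-k\|\le\varepsilon^2$.
So these minima are distinct and have the stated error.

Finally, if $z'\ne z$ is feasible and close to $z$, then $z$ and $2z'-z$ lie in a common closed orthant.
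There $\mathcal R$ is strictly concave, so
\[
\mathcal R(z')>\tfrac12\bigl(\mathcal R(z)+\mathcal R(2z'-z)\bigr)\ge\mathcal R(z).\qedhere
\]
\end{proof}

\section{Discussion and Future Work}

Fix any $\alpha>\rho$, a small $\varepsilon$, a small $\zeta>0$ and a large constant $\radmm$.
Then \eqref{eq:prob} has exponentially many strict local minima, and the signal is the only one at which ADMM is stable.
The instability of the others persists for every relaxation parameter.
This is consistent with the failure of relaxation reported in \cite{MO}.
It also suggests capping the schedule of $\radmm$: unbounded geometric growth forces convergence even when the limit is wrong, whereas at a constant value convergence is evidence of recovery.

The results have three limitations.
First, they do not show that the basin of $x^0$ is reached.
An orbit may move forever without converging, and fast recovery is not expected below the Bayesian message-passing threshold~\cite{KMSSZ}.
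In particular, we do not determine the success boundary observed in \cite{MO}.
Second, Theorem~\ref{th:main}(ii) excludes $\omega=1$, where $G$ can collapse open sets, and Theorem~\ref{th:gap} needs $\varsigma>0$.
Third, the constants are small, so the statements are asymptotic.

It remains open whether the residual gap holds without perturbation, and at what order of $\radmm$ the first bounded spurious fixed point becomes stable.

\end{document}
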